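# Power-Law Transients of Network Flows for Large Random Sylvester Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network flows of Deng, Hong, Anderson and Shi solve $\mathbf A\mathbf X+\mathbf X\mathbf B=\mathbf C$ at an exponential rate, which is set by the slowest mode. We ask how the error falls before that mode takes over. The coefficients are $n\times n$ matrices with i.i.d. subgaussian entries, shifted by a multiple of the identity. The solution is random and isotropic, the states start at zero, and the consensus strength is bounded below. For fixed $t\ge1$ and $n\to\infty$, we determine the relative mean-square error of an $N$-node "consensus + projection" flow at time $Nt$. It has order $t^{-1/3}$ if the limiting spectral discs of $\mathbf A$ and $-\mathbf B$ overlap, has order $t^{-7/8}$ if they touch, and is exponentially small if they are disjoint. The same laws hold for the symmetrization flow on Lyapunov equations and for the "local conservation + global consensus" flow. They follow from matching upper and lower bounds for the limiting singular value distribution of $\mathbf I\otimes\mathbf A+\mathbf B^T\otimes\mathbf I$. Its mass on $[0,\varepsilon]$ has order $\varepsilon^{2/3}$ for overlapping discs and $\varepsilon^{7/4}$ for touching discs.

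**Keywords:** Network flows; Sylvester equation; random matrices; average-case convergence.

## 1 Introduction

A network can solve a linear equation by combining consensus with local projections [2] or local conservation laws [3]. Deng, Hong, Anderson and Shi [1] carried these flows over to the Sylvester equation; see also the monograph [4]. They proved exponential convergence, found the limit of the rate at infinite consensus gain, and conjectured from examples a tradeoff between the data held by a node and the speed of convergence.

The exponential rate describes one mode, whereas the equation has $n^2$ unknowns. For large $n$, the time needed to reach a fixed accuracy depends on how many modes are slow. This is the viewpoint of average-case analysis [5]. For an unstructured square system with i.i.d. entries, the quarter-circle law gives a mean-square error of order $t^{-1/2}$. We ask what the Sylvester structure does to this law.

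Related power laws are known for the system $\dot{\mathbf y}=\mathbf A\mathbf y$ at its stability threshold [6, 7], and the spectrum of its stationary covariance near instability is studied in [8]. Our question concerns instead the singular values of a Kronecker sum. Polynomials in free circular variables have algebraic spectral laws [9], but our two summands commute, so that theory does not apply. In the simplest case the even moments of our limiting law count Hamiltonian cycles on bicubic planar maps [10], for which no exact formula is known [11]. To our knowledge, the behavior of this law near zero has not been determined before.

Under the assumptions of Section 2, we obtain the following.

- (i) [Slow modes] The limiting fraction of singular values below $\varepsilon$ has order $\varepsilon^{2/3}$ or $\varepsilon^{7/4}$, according as the two spectral discs overlap or touch. There are no logarithmic corrections.
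- (ii) [Transients] With time measured in units of the number of nodes, three of the flows in [1] have error of order $t^{-1/3}$ or $t^{-7/8}$ in these two cases, for fixed $t$ and large $n$. This gives one precise form of the conjectured tradeoff.

The proofs use the triangular model of the circular operator studied by Dykema and Haagerup [12], and a product identity in the style of [6, 13]. Invariant subspaces of the circular operator are known to meet at arbitrarily small angles [14]. We quantify this effect at every scale and follow it through the tensor product.

Section 2 defines the problem. Sections 3 and 4 state the results, and Section 5 concludes. Proofs are in the appendices.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, $\dagger$ the pseudoinverse, and $D(z,r)$ the closed disc with center $z$ and radius $r$. Graphs are undirected. The Laplacian of $\mathrm G$ is $\mathbf L_{\mathrm G}$, and $\lambda(\mathrm G)$ is its second smallest eigenvalue. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

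## 2 Problem Definition

### 2.1 Matrix Equation

Vectorization turns $\mathbf A\mathbf X+\mathbf X\mathbf B=\mathbf C$ into $\mathbf H\mathbf x=\mathbf c$, where $\mathbf H=\mathbf I_n\otimes\mathbf A+\mathbf B^T\otimes\mathbf I_n$.

**Assumption 1.** $\mathbf A=a\mathbf W_1-s\mathbf I_n$ and $\mathbf B=b\mathbf W_2-s\mathbf I_n$, with $a,b>0$ and $s\ge0$ fixed. Each $\sqrt n\,\mathbf W_i$ has i.i.d. real entries from a fixed subgaussian law of mean zero and variance one. The dependence between $\mathbf W_1$ and $\mathbf W_2$ is arbitrary.

The eigenvalues of $\mathbf A$ and $-\mathbf B$ asymptotically fill $D(-s,a)$ and $D(s,b)$. There are three cases.

- (I) $2s<a+b$: the discs overlap.
- (II) $2s=a+b$: the discs touch.
- (III) $2s>a+b$: the discs are disjoint.

The Lyapunov equation is included, with $a=b$ and $\mathbf W_2=\mathbf W_1^T$. Case (II) is then May's stability threshold [15] for $\dot{\mathbf y}=\mathbf A\mathbf y$.

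### 2.2 Partitions and Flows

We recall three flows from [1]. In each, $N$ is the total number of nodes.

**(P) Consensus + projection.** Node $i$ of a graph $\mathrm G$ holds a block $(\mathbf H_i,\mathbf c_i)$ of the equations. The block corresponds to one column of $\mathbf C$ ($N=n$), one row of $\mathbf C$ ($N=n$), or one entry of $\mathbf C$ ($N=n^2$). The flow is
$$\dot{\mathbf x}_i=K\sum_{j\sim i}(\mathbf x_j-\mathbf x_i)-\mathbf H_i^\dagger(\mathbf H_i\mathbf x_i-\mathbf c_i).$$

**(S) Consensus + projection + symmetrization.** Take $\mathbf B=\mathbf A^T$ and the column partition, and add $K_s(\Pi_{\mathbb S}\mathbf x_i-\mathbf x_i)$ to (P). Here $K_s\ge0$, and $\Pi_{\mathbb S}$ is the orthogonal projector onto the space $\mathbb S$ of vectorized symmetric matrices.

**(L) Local conservation + global consensus.** A graph $\mathrm G$ links $n$ clusters, and cluster $i$ is a graph $\mathrm G_i$ on $n$ nodes, so $N=n^2$. Put $\mathbf M_i=\mathrm{diag}_j\{1_{j=i}\mathbf A+\mathbf B_{ji}\mathbf I_n\}$, and let $\tilde{\mathbf c}_i$ stack the vectors $\mathbf C_{ji}\mathbf e_j$. The flow is
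$$\dot{\mathbf z}_i=\mathbf M_i\mathbf x_i-\tilde{\mathbf c}_i-(\mathbf L_{\mathrm G_i}\otimes\mathbf I_n)\mathbf z_i,\qquad \dot{\mathbf x}_i=-\mathbf M_i^T\dot{\mathbf z}_i+K\sum_{j\sim i}(\mathbf x_j-\mathbf x_i).$$

### 2.3 Problem of Interest

**Assumption 2.** All states start at zero, and $\mathbf c=\mathbf H\mathbf x^*$. The vector $\mathbf x^*$ is independent of $(\mathbf A,\mathbf B)$, with $\mathbb E\,\mathbf x^*\mathbf x^{*T}=\mathbf I$ for (P) and (L), and $\mathbb E\,\mathbf x^*\mathbf x^{*T}=\Pi_{\mathbb S}$ for (S). For a fixed $\gamma>0$ we have $K\lambda(\mathrm G)\ge\gamma$, and for (L) also $\lambda(\mathrm G_i)\ge\gamma$ for all $i$.

We seek the large-$n$ behavior of
$$e_n(t)=\frac{\sum_i\mathbb E\|\mathbf x_i(t)-\mathbf x^*\|^2}{\sum_i\mathbb E\|\mathbf x^*\|^2}.$$
The expectation is over $\mathbf x^*$ only, so $e_n(t)$ is a function of $(\mathbf A,\mathbf B)$.

## 3 Small Singular Values of the Sylvester Operator

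**Theorem 1.** Under Assumption 1, the empirical distribution of the singular values of $\mathbf H$ converges weakly in probability to a law $\mu$ depending only on $a,b,s$. For all sufficiently small $\varepsilon>0$,
$$\mu([0,\varepsilon])\asymp\varepsilon^{2/3}\ \text{ in Case (I)},\qquad \mu([0,\varepsilon])\asymp\varepsilon^{7/4}\ \text{ in Case (II)},$$
and $\mu([0,\varepsilon])=0$ in Case (III). The constants depend only on $a,b,s$.

The proof is given in Appendices A–C.

**Remark 1.** The exponents have a simple interpretation. In Case (I), a fraction $\ell^2$ of the eigenvalues of $\mathbf H$ have modulus about $\ell$. The spectral projector of either coefficient onto a region of size $\ell$ has typical singular value $\ell^{-1}$. The associated singular values of $\mathbf H$ are therefore about $\ell^3$. In Case (II), the fraction is $\ell^{7/2}$ and the projectors have size $\ell^{-1/2}$, which gives singular values about $\ell^2$.

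**Remark 2.** Let $a=b=1$ and $s=0$. Expand $(\mathbf H^T\mathbf H)^k$ and apply the free Wick formula in each tensor factor. This shows that $h_k=\int\sigma^{2k}d\mu$ counts systems of noncrossing arches, above and below a line, that pair $2k$ alternately colored points with opposite colors. These are the numbers $h_0,h_1,\ldots=1,2,8,40,228,\ldots$ of rooted Hamiltonian cycles on bicubic maps [10, 11]. Theorem 1 therefore gives
$$\sum_{k\ge0}h_k\frac{(-t)^k}{k!}\asymp t^{-1/3},\qquad t\ge1.$$

## 4 Transients of the Network Flows

### 4.1 The Decay Laws

**Theorem 2.** Let Assumptions 1 and 2 hold, and consider any of (P), (S), (L). There are $c,C>0$, depending only on $a,b,s,\gamma$ and the entry laws, such that for every fixed $t\ge1$ the following hold with probability tending to one as $n\to\infty$.

- (i) In Case (I), $c\,t^{-1/3}\le e_n(Nt)\le C\,t^{-1/3}$.
- (ii) In Case (II), $c\,t^{-7/8}\le e_n(Nt)\le C\,t^{-7/8}$.
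- (iii) In Case (III), $e_n(Nt)\le Ce^{-ct}$.

The proof is given in Appendix D.

### 4.2 Discussions

*Data against speed.* For fixed small $\delta$ and large $n$, reaching $e_n\le\delta$ takes time of order $N\delta^{-3}$ in Case (I) and $N\delta^{-8/7}$ in Case (II). Passing from the column partition to the entrywise partition reduces the data per node from $n^2+2n$ to $2n+1$ numbers. In both cases it multiplies the time by a factor of order $n$. The product of the two costs therefore keeps its order.

*A limitation.* The lower bounds are uniform over all gains and graphs allowed by Assumption 2. Stronger coupling, more links and symmetrization do not improve the exponents.

*Scope.* Theorem 2 averages over the solution. It does not describe a prescribed right-hand side such as $\mathbf C=-\mathbf I_n$, or the regime where $t$ grows with $n$.

## 5 Conclusion

For large i.i.d. coefficients and an isotropic solution, three network flows for the Sylvester equation share a transient with exponent $1/3$ when the spectral discs overlap and $7/8$ when they touch. The leading constants remain open, as do sparse coefficients and the augmented flow of [1] for the full row/column partition.

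# Appendices

## A Preliminaries

### A.1 The Gaussian Model

Each moment $n^{-2}\mathrm{Tr}(\mathbf H^T\mathbf H)^k$ is a sum of products of a normalized $*$-moment of $\mathbf W_1$ and one of $\mathbf W_2^T$. These converge in probability to the $*$-moments of a circular operator $\mathsf c$. Hence $\mu$ exists and is the law of $|a\,\mathsf c\otimes1+b\,1\otimes\mathsf c-2s|$. The two tensor terms commute, and $\mathsf c$ has spectral radius one [12]. This proves Case (III).

We may compute $\mu$ from
$$H=T\otimes I-I\otimes T',\qquad T=z_1+aW,\quad T'=z_2+bW',\quad z_2-z_1=2s,$$
where $W,W'$ are independent complex Ginibre matrices with entry variance $1/n$. Put $\mathbb D=D(z_1,a)$ and $\mathbb D'=D(z_2,b)$. Primes refer to $T'$, and every statement about $T$ has a primed version.

We condition on the two spectra. Almost surely they are simple and disjoint, obey the circular law, and lie within $o(1)$ of their discs. We use the classical Schur decomposition (see [13]): for any chosen order of its eigenvalues, $T$ is unitarily similar to a triangular matrix with that diagonal and with i.i.d. complex Gaussians of variance $a^2/n$ above it.

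In Appendices A–C, all estimates refer to $n\to\infty$ with every other parameter fixed. Traces $\mathrm{tr}$, dimensions, ranks and counts of singular values are divided by $n$ in one factor and by $n^2$ in the tensor product. We write
$$\|Y\|_2^2=\mathrm{tr}\,Y^*Y,\qquad [Y]=(\mathbb E\|Y\|^2)^{1/2}.$$
By weak convergence, it suffices to bound the expected count of singular values of $H$ in $[0,\varepsilon]$.

Let $\Lambda\subset\mathbb C$ have boundary of area zero. Denote by $U_\Lambda$ the span of the eigenvectors of $T$ with eigenvalues in $\Lambda$, by $P_\Lambda$ the spectral projector, and by $\Pi_\Lambda$ the orthogonal projector onto $U_\Lambda$. Put $T_\Lambda=T|_{U_\Lambda}$ and $R_\Lambda(z)=(T_\Lambda-z)^{-1}$. The dimension of $U_\Lambda$ tends to $\mathrm{area}(\Lambda\cap\mathbb D)/(\pi a^2)$. For disjoint sets,
$$T_{\Lambda_1\cup\Lambda_2}=\begin{bmatrix}T_1&G\\0&T_2\end{bmatrix},\qquad R_{\Lambda_1\cup\Lambda_2}=\begin{bmatrix}R_1&-R_1GR_2\\0&R_2\end{bmatrix}.\tag{1}$$
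Here $T_1,T_2,G$ are independent, $G$ is Gaussian, and $T_i$ has the law of $T_{\Lambda_i}$. The usual norm bound for Gaussian matrices gives a constant $C_0\ge1$ with
$$\|T_\Lambda-z\|\le C_0r\qquad\text{if }\Lambda\subset D(z,r),\tag{2}$$
outside an event of probability exponentially small in $n$. Lemma 1 shows that our resolvents have polynomially bounded moments, so these events contribute $o(1)$ and will be ignored.

### A.2 Resolvent Estimates

**Lemma 1.** If $z,w$ have positive distance from $\Lambda$, then
$$1+a^2\,\mathbb E\,\mathrm{tr}\,R_\Lambda(z)R_\Lambda(w)^*\to k_\Lambda(z,w):=\exp\Big(\frac1\pi\int_{\Lambda\cap\mathbb D}\frac{d^2\lambda}{(\lambda-z)\overline{(\lambda-w)}}\Big).$$
The variable $\xi=1+a^2\|R_\Lambda(z)\|_2^2$ has bounded moments of all orders, and its variance tends to zero.

*Proof.* Prepending an eigenvalue $\lambda$ adds the row $(\lambda-z)^{-1}(1,-gR(z))$ to the resolvent, where $g$ is a fresh Gaussian row. Averaging over $g$ shows that the left side equals
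$$\prod_{\lambda}\Big(1+\frac{a^2}{n(\lambda-z)\overline{(\lambda-w)}}\Big),$$
and the circular law gives the limit. The same step multiplies $\xi$ by $1+\sigma\chi$, where $\sigma=a^2/(n|\lambda-z|^2)$ and $\chi$ has conditional mean one and bounded conditional moments. Thus $\mathbb E\xi^q=\prod(1+q\sigma+O_q(n^{-2}))$ for each positive integer $q$. ∎

Suppose that $z,w$ have distance at least $\delta$ from $\Lambda$, that $(\Lambda\cap\mathbb D)\cup\{w\}\subset D(z,r)$, and that $\delta\le r$. Put $h=\delta+|z-w|$. The region $|\lambda-z|\le2h$ contributes $O(1)$ to the integral of the absolute value of the integrand. Polar coordinates on the rest give
$$|\mathbb E\,\mathrm{tr}\,R_\Lambda(z)R_\Lambda(w)^*|\le C\Big(\frac r{\delta+|z-w|}\Big)^{2\kappa}.\tag{3}$$
Here $\kappa=1$ is always allowed. We may take $\kappa=1/2$ if $\mathbb D$ lies in a half-plane whose boundary contains $z$.

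Put $m_\Lambda(z)=k_\Lambda(z,z)^{1/2}$. This number is at least one and is multiplicative over disjoint unions. We also use Chevet's inequality [16, §8.7], combined with Gaussian concentration: for fixed $Y_1,Y_2$ and a Gaussian block $G$,
$$[Y_1GY_2]\le C\big(\|Y_1\|\,\|Y_2\|_2+\|Y_1\|_2\,\|Y_2\|\big).\tag{4}$$

**Lemma 2.** If $\mathrm{dist}(z,\Lambda)\ge\delta$, then $[R_\Lambda(z)]\le C\,m_\Lambda(z)/\delta$.

*Proof.* Let $\nu(\Lambda)=\limsup_n[R_\Lambda(z)]/m_\Lambda(z)$. By (1), (4) and Lemma 1, there is $C_1\ge1$ with
$$\nu(\Lambda_1\cup\Lambda_2)\le C_1\big(\nu(\Lambda_1)+\nu(\Lambda_2)\big)$$
for disjoint sets. By (2), a subset of $D(w,|w-z|/(2C_0))$ has $\nu\le2/|w-z|$.

Put $L=2C_1$. The annulus $L^j\delta\le|\lambda-z|<L^{j+1}\delta$ splits into a bounded number of such subsets. Its intersection with $\Lambda$ therefore has $\nu\le C/(L^j\delta)$. Adding the annuli from the outside inward gives $\nu(\Lambda)\le\sum_jC_1^{j+1}C/(L^j\delta)\le C/\delta$. ∎

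## B Proof of Theorem 1: Upper Bounds

### B.1 Case (I)

We prove a local statement, which is also needed for the lower bounds. Let $S$ be any square of side $r$, and restrict all operators to $U_S$ or $U'_S$.

**Lemma 3.** Let $Q\subset S$ be a square of side $\ell$. The expected count of singular values of $P_Q$ above $t>0$ is at most $C\min(\ell^2,\ell r/t)$.

*Proof.* The rank is at most $C\ell^2$, so assume $\delta:=r/t\le\ell$. Let $\Lambda$ be $S$ with the $\delta$-neighborhood of $\partial Q$ removed. Then $U_\Lambda$ has codimension at most $C\ell\delta$ in $U_S$. On $U_\Lambda$ we have $P_Q=-\frac1{2\pi i}\oint_{\partial Q}R_\Lambda(z)\,dz$. Hence (3) gives $\mathbb E\|P_Q|_{U_\Lambda}\|_2^2\le Cr^2\ell/\delta$. The expected count is at most $C\ell\delta+Cr^2\ell/(\delta t^2)\le C\ell r/t$. ∎

**Lemma 4.** For $0<\varepsilon<1$, the expected count of singular values of $H|_{U_S\otimes U'_S}$ in $[0,r\varepsilon]$ is at most $Cr^4\varepsilon^{2/3}$, where $C$ depends only on $a,b$.

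*Proof.* Call a pair of squares of side $\ell$ *far* if their centers are at least $4C_0\ell$ apart. By (2), $\|H^{-1}\|\le1/\ell$ on $U_Q\otimes U'_{Q'}$ for a far pair $(Q,Q')$.

Starting from $(S,S)$, subdivide each pair that is not far into 16 pairs of half the side. Stop at a side $\ell_0\asymp r\varepsilon^{1/3}$. At side $\ell$ there are $O(r^2/\ell^2)$ pairs. Therefore
$$H^{-1}=\sum_{(Q,Q')\ \mathrm{far}}H^{-1}(P_Q\otimes P'_{Q'})+Z,\qquad \mathrm{rank}\,Z\le Cr^2\ell_0^2.$$

Take $p=3/4$ and $\Phi(Y)=\mathrm{tr}\min(1,|Y|^p)$. By Rotfel'd's inequality [17, Theorem IV.2.14], $\mathrm{tr}f(|Y|)$ is subadditive whenever $f$ is concave and nondecreasing with $f(0)=0$. So $\Phi$ is subadditive.

Integrating the tails in Lemma 3 and using independence gives, for $\eta>0$,
$$\mathbb E\,\Phi(\eta P_Q\otimes P'_{Q'})\le C\eta^p\ell^4(r/\ell)^{2p}.$$
To justify the limit in $n$, first discard the singular values of either factor above a fixed $t$. This changes $\mathbb E\Phi$ by $O(1/t)$, and we then let $t\to\infty$.

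With $\eta=r\varepsilon/\ell$, summation over the pairs gives
$$\mathbb E\,\Phi(r\varepsilon H^{-1})\le Cr^2\ell_0^2+Cr^4\varepsilon^p\sum_{\ell\ge\ell_0}(r/\ell)^{3p-2}\le Cr^4\varepsilon^{2/3}.$$
The left side bounds the required count. ∎

Taking $S$ to contain a neighborhood of both discs proves the upper bound in Case (I).

### B.2 Case (II)

Fix a small $\ell$, and take $z_1=-a-\ell^2$ and $z_2=b+\ell^2$. This moves each singular value by at most $2\ell^2$ from its value in the touching case. The imaginary axis now separates the spectra. Writing $R_y=(T-iy)^{-1}$, the residue theorem gives
$$H^{-1}=\frac1{2\pi}\int_{\mathbb R}R_y\otimes R'_y\,dy.$$
The product in Lemma 1 gives $\mathbb E\|R_y\|_2^2\le C_\ell/(1+y^2)$, which justifies the limits under the integrals below.

**Step 1: A Carleson-type bound.** With $\zeta_y=iy-z_1$, Lemma 1 gives
$$\mathbb E\,\mathrm{tr}\,R_yR_v^*\to\frac1{\zeta_y\bar\zeta_v-a^2}=\sum_{j\ge0}a^{2j}(\zeta_y\bar\zeta_v)^{-j-1}.\tag{5}$$
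Let $f_y$ be matrices independent of $T$, with $\mathbb E\|f_y\|_2^2\le C_\ell/(1+y^2)$. We claim that
$$\mathbb E\Big\|\int R_y\otimes f_y\,dy\Big\|_2^2\le C\int\mathbb E\|f_y\|_2^2\,dy.\tag{6}$$
By (5), the left side is $\sum_j\mathbb E\|\int a^j\zeta_y^{-j-1}f_y\,dy\|_2^2+o(1)$. With $\hat f$ the Fourier transform of $f$, the inner integral equals
$$\int_0^\infty p_j(t)e^{-\ell^2t}\hat f(t)\,dt,\qquad p_j(t)=e^{-at}(at)^j/j!.$$
Since $\int p_j=1/a$ and $\sum_jp_j=1$, the Cauchy–Schwarz and Plancherel theorems prove (6).

**Step 2: Removing nearby eigenvalues.** For $|j|\le\ell^{-1/2}$ and $y\in[j\ell,(j+1)\ell)$, put $Q_y=D(ij\ell,2\ell)$ and $\tilde R_y=(I-\Pi_{Q_y})R_y$. Let $\mathcal I$ be the union of these intervals. We claim that
$$|\mathbb E\,\mathrm{tr}\,\tilde R_y\tilde R_v^*|\le\frac C{\ell+|y-v|},\qquad y,v\in\mathcal I.\tag{7}$$
By (1), the nonzero part of $\tilde R_y$ has the law of $R_{Q_y^c}(iy)$. So (3), with $\kappa=1/2$, proves (7) for $y=v$. Cauchy–Schwarz extends it to $|y-v|\le20C_0\ell$.

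Otherwise, apply (1) with $\Lambda_1=Q_y\cup Q_v$ and $\Lambda_2=\Lambda_1^c$. Then
$$\tilde R_y=\begin{bmatrix}Y_y&-Y_yGR_2(iy)\\0&R_2(iy)\end{bmatrix},\qquad Y_y=(I-\Pi_{Q_y})R_1(iy).$$
The nonzero part of $Y_y$ has the law of $R_{Q_v}(iy)$. By (2), $\|Y_y\|_2\le C\ell/|y-v|\le C$, and likewise for $Y_v$. With $q=\mathbb E\,\mathrm{tr}\,R_2(iy)R_2(iv)^*$, independence gives
$$\mathbb E\,\mathrm{tr}\,\tilde R_y\tilde R_v^*=q+(1+a^2q)\,\mathbb E\,\mathrm{tr}\,Y_yY_v^*.$$
Applying (3) to $q$ proves (7).

**Step 3: Counting.** By (5), $\mathbb E\|R'_y\|_2^2\le y^{-2}$. By (6), the integral over $\mathcal I^c$ has expected squared $\|\cdot\|_2$-norm at most $C\ell^{-1/2}$. On $\mathcal I$, write
$$R\otimes R'=R\otimes\tilde R'+\tilde R\otimes R'-\tilde R\otimes\tilde R'+(R-\tilde R)\otimes(R'-\tilde R').$$
The integrals of the first two terms obey the same bound, by (6) and (7). So does that of the third, because $\iint_{\mathcal I^2}(\ell+|y-v|)^{-2}dy\,dv\le C\ell^{-1/2}$.

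The integral of the last term has its range in the sum of the spaces $U_{Q_y}\otimes U'_{Q_y}$. There are $O(\ell^{-1/2})$ of these, so its rank is at most $C\ell^{7/2}$. The expected count of singular values of $H^{-1}$ above $\ell^{-2}/4$ is thus at most $C\ell^{7/2}+C\ell^4\ell^{-1/2}$. Hence $\mu([0,\ell^2])\le C\ell^{7/2}$. ∎

## C Proof of Theorem 1: Lower Bounds

Put $\kappa=1$ in Case (I) and $\kappa=1/2$ in Case (II). Let $\ell$ be small, and let $\rho$ be a small constant, chosen in Step 5. We define a set $\mathcal C$ of centers and a fixed radius $r_*$.

- In Case (I), translate so that $D(0,2r_*)\subset\mathbb D\cap\mathbb D'$. Take $\mathcal C=\ell(\mathbb Z+i\mathbb Z)\cap D(0,r_*)$.
- In Case (II), take $z_1=-a$, $z_2=b$ and $r_*=\min(a,b)/10$. Take $\mathcal C=i\ell\mathbb Z\cap D(0,c\sqrt{\rho\ell})$ with $c$ small.

For $z\in\mathcal C$, the disc $D(z,\rho\ell)$ meets each of $\mathbb D,\mathbb D'$ in area $\asymp\rho^2\ell^2$. For $\ell\le r\le r_*$, the fraction of the circle $|\lambda-z|=r$ lying in either disc is
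$$\kappa+O(r+\ell/r).\tag{8}$$

Write $\Pi_z=\Pi_{D(z,\rho\ell)}$, and let $\Theta$ be the spectral projector of $|H|$ for $[0,\ell^{1+2\kappa}]$.

### C.1 Key Lemma

**Lemma 5.** For a suitable fixed $\rho$, all small $\ell$ and all $z\in\mathcal C$,
$$\mathbb E\,\mathrm{tr}\,\Theta(\Pi_z\otimes\Pi'_z)\ge c\ell^4.$$

*Proof.* Translate so that $z=0$. In Steps 1–4 the constants do not depend on $\ell$, $\rho$, the center, or the parameter $\eta$ introduced in Step 2.

**Step 1: Annuli with gaps.** Put $r_k=2^k\ell$ and $\theta_k=(k+2)^{-2}$. Define
$$\Omega_{-1}=D(0,\rho\ell),\qquad\Omega_k=\{(1+\theta_k)r_k\le|\lambda|\le r_{k+1}\}\quad(k\ge0,\ r_{k+1}\le r_*).$$
Let $\Omega$ be their union. We restrict all operators to $U_\Omega$ and $U'_\Omega$, and order the Schur forms by increasing $k$. Subscripts $k$, $<k$ and $\ge k$ on $T$ and $R$ refer to diagonal, leading and trailing blocks. The spectral projectors for the corresponding sets are $P_k$ and $P_{<k}$.

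By (8) and $\sum\theta_k<\infty$, for $|w|\le\ell/2$ and $k\ge0$,
$$m_{\Omega_0\cup\dots\cup\Omega_{k-1}}(w)\asymp(r_k/\ell)^\kappa,\qquad m_{\Omega_{\ge k}}(w)\asymp r_k^{-\kappa}.\tag{9}$$

The circle $\Gamma_k$ of radius $(1+\theta_k/2)r_k$ has distance at least $\theta_kr_k/2$ from $\Omega$. For $w\in\Gamma_k$ and $\Lambda\subset\Omega\cap D(0,4r_k)$, we have $m_\Lambda(w)\le C\theta_k^{-1}$. Using (8) outside $D(0,4r_k)$ gives $m_\Omega(w)\le C\theta_k^{-1}r_k^{-\kappa}$. Lemma 2 and contour integration now yield
$$[R_\Lambda(w)]\le C\theta_k^{-2}r_k^{-1},\qquad[P_{<k}]+[P_k]\le C\theta_k^{-2}r_k^{-\kappa}.\tag{10}$$

**Step 2: Inverting $H$ away from the central block.** Put $\mathcal P=P_{-1}\otimes P'_{-1}$, so that
$$I-\mathcal P=\sum_{k\ge0}\big(P_k\otimes P'_{<k}+P_{<k}\otimes P'_k+P_k\otimes P'_k\big).$$
On the range of either of the first two summands, $H^{-1}$ is an integral over $\Gamma_k$ of a tensor product of two resolvents covered by (10). Independence of $T,T'$ and Cauchy–Schwarz give
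$$\mathbb E\|H^{-1}(P_k\otimes P'_{<k}+P_{<k}\otimes P'_k)\|\le C\theta_k^{-8}r_k^{-1-2\kappa}.$$

For the third summand, factor $P_k=V_kZ_k$, where $V_k$ and $Z_k$ are its $k$-th block column and block row. To see this factorization, block-diagonalize $T_\Omega$ by a unit block upper triangular matrix. The same argument shows that $TV_k=V_kT_k$, and that $Z_k$ vanishes on the blocks before $k$ and depends only on $T_{\ge k}$.

We have $\|Z_k\|\le\|P_k\|$. Also, $V_k$ is a block column of $I-P_{<k}$ restricted to $U_{\Omega_{\le k}}$. The first bound in (10) therefore gives $[V_k]\le C\theta_k^{-2}$. With $H_k=T_k\otimes I-I\otimes T'_k$,
$$H^{-1}(P_k\otimes P'_k)=(V_k\otimes V'_k)H_k^{-1}(Z_k\otimes Z'_k).$$

Fix $\eta\in(0,1)$. Let $\mathcal L_k$ be the span of the left singular vectors of $H_k$ with singular values at most $r_k(\eta\theta_k)^3$. Restricting an operator to a subspace does not increase its number of small singular values. So Lemma 4 gives
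$$\mathbb E\dim\mathcal L_k\le Cr_k^4\eta^2\theta_k^2.\tag{11}$$
Put $\mathcal B_k=\sum_{j\ge k}(Z_j\otimes Z'_j)^*\mathcal L_j$, and let $\Pi$ be the orthogonal projector onto $\mathcal B_0^\perp$. The matrix $Z_k\otimes Z'_k$ maps $\mathcal B_0^\perp$ into $\mathcal L_k^\perp$. Summing over $k$ gives
$$\mathbb E\|H^{-1}(I-\mathcal P)\Pi\|\le C\eta^{-3}\sum_k\theta_k^{-11}r_k^{-1-2\kappa}\le C\eta^{-3}\ell^{-1-2\kappa}.\tag{12}$$

**Step 3: The central projector is large.** Let $d,d'\asymp\rho^2\ell^2$ be the dimensions of the central blocks. The only nonzero block row of $P_{-1}$ is $(I,X)$, where (1) gives
$$X=\frac1{2\pi i}\oint_{|w|=\ell/2}R_{-1}(w)\,G\,R_{\ge0}(w)\,dw.\tag{13}$$
On this circle $\|R_{-1}(w)+w^{-1}\|\le C\rho/\ell$, by (2). Also $[GR_{\ge0}(w)]\le C\ell^{-\kappa}$, by (4), (9) and Lemma 2. With $R=R_{\ge0}(0)$, it follows that $[X+GR]\le C\rho\ell^{-\kappa}$.

Lemmas 1 and 2 give $\|R\|_2\asymp\ell^{-\kappa}$ with probability tending to one, and $[R]\le C\ell^{-1-\kappa}$. Averaging over $G$ alone,
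$$\mathbb E_G\big\|GRR^*G^*-a^2\|R\|_2^2I\big\|_2^2=a^4d^2\|RR^*\|_2^2\le a^4d^2\|R\|^2\|R\|_2^2.$$
So the expected proportion of singular values of $GR$ below $a\|R\|_2/2$ is $O(\rho^2)$. Apply Markov's inequality in both factors. There is $c_1>0$ such that, for all small $\rho$ and with probability at least $0.9$,
$$\mathcal P\text{ has at least }0.8\,dd'\text{ singular values above }2c_1\ell^{-2\kappa}.\tag{14}$$

**Step 4: The removed subspace has little effect on $\mathcal P$.** Condition on $T_{\ge k}$, and let $v$ be supported on the blocks $\ge k$. By (13), $\|Xv\|^2$ is at most $C$ times the average of $\|GR_{\ge0}(w)v\|^2$ over $|w|=\ell/2$. Using (1) and (9),
$$\mathbb E\big(\|GR_{\ge0}(w)v\|^2\,\big|\,T_{\ge k}\big)\le Cd\,(r_k/\ell)^{2\kappa}\|R_{\ge k}(w)\|^2\|v\|^2.$$
Thus the compression of $\mathbb E(P_{-1}^*P_{-1}\mid T_{\ge k})$ to those blocks is at most $\beta_kI$, for a function $\beta_k$ of $T_{\ge k}$. By Lemma 2 and (9),
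$$\mathbb E\beta_k\le Cd\,\ell^{-2\kappa}r_k^{-2}.$$

Let $\Delta_k$ be the orthogonal projector onto $\mathcal B_k\ominus\mathcal B_{k+1}$, so that $I-\Pi=\sum_k\Delta_k$. It is supported on the blocks $\ge k$ in both factors, depends only on $(T_{\ge k},T'_{\ge k})$, and has rank at most $\dim\mathcal L_k$. By independence of the factors,
$$\mathbb E\big(\|\mathcal P\Delta_k\|_2^2\,\big|\,T_{\ge k},T'_{\ge k}\big)\le\beta_k\beta'_k\dim\mathcal L_k.$$
Cauchy–Schwarz and (11) give
$$\mathbb E\|\mathcal P(I-\Pi)\|_2\le\sum_k\big(\mathbb E\beta_k\,\mathbb E\beta'_k\,\mathbb E\dim\mathcal L_k\big)^{1/2}\le C\eta\sqrt{dd'}\,\ell^{-2\kappa}.\tag{15}$$

**Step 5: Approximate null vectors.** By (15), we can fix $\eta$ independently of $\rho$ so that, with probability at least $0.9$, the matrix $\mathcal P(I-\Pi)$ has at most $0.3\,dd'$ singular values above $c_1\ell^{-2\kappa}$. Combine this with (12) and (14). With probability at least $1/2$, both of the following hold:

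- $\mathcal P\Pi$ has at least $dd'/2$ singular values above $c_1\ell^{-2\kappa}$;
- $\|H^{-1}(I-\mathcal P)\Pi\|\le C\ell^{-1-2\kappa}$.

Let $\mathcal V$ be the span of the corresponding left singular vectors of $\mathcal P\Pi$. Both $\mathcal V$ and $H^{-1}\mathcal V$ lie in $U_{\Omega_{-1}}\otimes U'_{\Omega_{-1}}$.

Take a unit vector $x\in H^{-1}\mathcal V$. By (2), $\|Hx\|\le2C_0\rho\ell$. Hence $Hx=\mathcal P\zeta$ for some $\zeta=\Pi\zeta$ with $\|\zeta\|\le C\rho\ell^{1+2\kappa}$. The vector
$$\xi=H^{-1}\zeta=x+H^{-1}(I-\mathcal P)\zeta$$
satisfies $\|\xi-x\|\le C\rho$ and $\|H\xi\|\le C\rho\ell^{1+2\kappa}$. Therefore $\|(I-\Theta)x\|\le C\rho$.

Fix $\rho$ so small that this is at most $1/2$ and that $4C_0\rho\le1$. On the above event, $\mathrm{tr}\,\Theta(\Pi_z\otimes\Pi'_z)\ge\frac38dd'$. ∎

### C.2 Summing over the Centers

For distinct $z,w\in\mathcal C$, apply (1) to $D(z,\rho\ell)$ and $D(w,\rho\ell)$. The second invariant subspace is the graph of the solution $Y$ of $YT_2-T_1Y=G$. By (2), $\|Y\|_2\le2\|G\|_2/|z-w|$, so
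$$\mathbb E\,\mathrm{tr}\,\Pi_z\Pi_w\le\mathbb E\|Y\|_2^2\le C\ell^4|z-w|^{-2}.$$
Put $\Sigma=\sum_{z\in\mathcal C}\Pi_z\otimes\Pi'_z$. By independence of the factors,
$$\mathbb E\,\mathrm{tr}\,\Sigma^2\le C\sum_z\Big(\ell^4+\sum_{w\ne z}\frac{\ell^8}{|z-w|^4}\Big)\le C|\mathcal C|\ell^4.$$
Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{tr}\,\Theta\ge\frac{(\mathbb E\,\mathrm{tr}\,\Theta\Sigma)^2}{\mathbb E\,\mathrm{tr}\,\Sigma^2}\ge c|\mathcal C|\ell^4.$$
In Case (I), $|\mathcal C|\asymp\ell^{-2}$, so $\mu([0,\ell^3])\ge c\ell^2$. In Case (II), $|\mathcal C|\asymp\ell^{-1/2}$, so $\mu([0,\ell^2])\ge c\ell^{7/2}$. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

Dimensions and traces are now unnormalized. With probability tending to one, $\|\mathbf A\|,\|\mathbf B\|\le C$, and the off-diagonal part of every row and column of $\mathbf A$ and $\mathbf B$ has norm at least $c$. We work on this event.

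**Step 1: A comparison principle.** Consider $\dot y=-My$ with $M\succeq0$ and $y(0)=\iota v$, where $\iota$ is a linear isometry defined on $\mathbb R^{n^2}$. Suppose that:

- (a) $Ny^TMy\ge c\|\mathbf H\iota^Ty\|^2$ for all $y$;
- (b) each $v$ equals $\iota^Ty$ for some $y$ with $\|y\|\le C\|v\|$ and $Ny^TMy\le C\|\mathbf Hv\|^2$;
- (c) $\|y\|^2\le C(\|\iota^Ty\|^2+Ny^TMy)$ for all $y$.

Define $\nu_n$ by $\int f\,d\nu_n=n^{-2}\mathrm{Tr}\,\iota^Tf(NM)\iota$. For isotropic $v$, the relative mean square of $y(Nt)$ is $\int e^{-2tx}d\nu_n(x)$.

For $u>0$, the inverse of $\iota^T(NM+u)^{-1}\iota$ is the matrix of the quadratic form
$$v\mapsto\min\{y^T(NM+u)y:\ \iota^Ty=v\}.$$
By (a) and (b), this form is comparable to $\|\mathbf Hv\|^2+u\|v\|^2$.

Let $\alpha=1/3$ in Case (I) and $\alpha=7/8$ in Case (II). Since $\alpha<1$, Theorem 1 gives, for fixed $u\in(0,1]$ and with probability tending to one,
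$$g(u):=\int\frac u{x+u}\,d\nu_n(x)\asymp\int\frac u{\sigma^2+u}\,d\mu(\sigma)\asymp u^\alpha.$$
Take $u=1/t$. The upper bound follows from $e^{-2tx}\le u/(x+u)$. For a small fixed $\eta$,
$$\nu_n([0,u])\ge g(\eta u)-2\eta g(u)\ge(c\eta^\alpha-C\eta)u^\alpha,$$
which gives the lower bound.

In Case (III), take the spectral subspace of $NM$ for $[0,u_0]$, with $u_0$ a small constant. By (a) and (c), $\iota^T$ maps it injectively to a subspace on which $\|\mathbf Hv\|^2\le Cu_0\|v\|^2$. By Theorem 1, its dimension is $o(n^2)$ in probability. Hence $\int e^{-2tx}d\nu_n\le e^{-2u_0t}+o(1)$.

**Step 2: Flow (P).** For the column partition,
$$\mathbf H_i\mathbf H_i^T=(\mathbf A+\mathbf B_{ii}\mathbf I)(\mathbf A+\mathbf B_{ii}\mathbf I)^T+\sum_{j\ne i}\mathbf B_{ji}^2\,\mathbf I.$$
So $c\mathbf I\preceq\mathbf H_i\mathbf H_i^T\preceq C\mathbf I$. The same bounds hold for the row partition by transposition, and for the entrywise partition by taking diagonal entries.

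The error obeys $\dot y=-My$, with $M=K\mathbf L_{\mathrm G}\otimes\mathbf I+\mathbf J$ and $\mathbf J=\mathrm{diag}\{\mathbf H_i^\dagger\mathbf H_i\}$. Put $\iota v=N^{-1/2}\mathbf 1\otimes v$, and decompose $y=\iota v+y_\perp$ orthogonally. Since $\mathbf J$ is an orthogonal projector,
$$y^TMy\ge\|\mathbf Jy\|^2+\gamma\|y_\perp\|^2\ge c\big(\|\mathbf J\iota v\|^2+\|y_\perp\|^2\big),\qquad N\|\mathbf J\iota v\|^2\asymp\|\mathbf Hv\|^2.$$
This proves (a) and (c). The choice $y=\iota v$ proves (b).

**Step 3: Flow (S).** Here $\mathbf H$ commutes with $\Pi_{\mathbb S}=(\mathbf I+\mathbf F)/2$, where $\mathbf F$ swaps the tensor factors. For words $Y,Y'$ in $\mathbf A,\mathbf A^T$, we have $\mathrm{Tr}\,\mathbf F(Y\otimes Y')=\mathrm{Tr}\,YY'=O(n)$. So $\mathbf H|_{\mathbb S}$ has the same limiting law $\mu$.

Apply Step 1 with $\iota$ restricted to $\mathbb S$, normalizing by $\dim\mathbb S$. The added term in $M$ is positive semidefinite and vanishes on $\iota\mathbb S$, and $\|\mathbf Hv\|\ge\|\mathbf H\Pi_{\mathbb S}v\|$. Thus (a) and (b) persist, uniformly in $K_s$. Condition (c) was used only to count small eigenvalues in Case (III), and the added term cannot increase that count.

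**Step 4: Flow (L).** Put $\bar{\mathbf M}=\mathrm{diag}\{\mathbf M_i\}$ and $\bar{\mathbf L}=\mathrm{diag}\{\mathbf L_{\mathrm G_i}\otimes\mathbf I_n\}$. Summing over the blocks gives $\|\bar{\mathbf M}(\mathbf 1\otimes v)\|\le C\|v\|$. Because $\mathbf H\mathbf x^*=\mathbf c$, there is an equilibrium $(\mathbf 1\otimes\mathbf x^*,\mathbf z^*)$, and it satisfies $\|\bar{\mathbf L}^{1/2}\mathbf z^*\|\le C\|\mathbf x^*\|$.

Use the variables $x=\mathbf x-\mathbf 1\otimes\mathbf x^*$ and $w=\bar{\mathbf L}^{1/2}(\mathbf z-\mathbf z^*)$, with $w$ in the range of $\bar{\mathbf L}$. Then $y=(x,w)$ obeys $\dot y=-My$, where $M$ is the symmetric matrix of the form
$$y^TMy=\|\bar{\mathbf M}x-\bar{\mathbf L}^{1/2}w\|^2+Kx^T(\mathbf L_{\mathrm G}\otimes\mathbf I)x.$$
Put $\iota v=(n^{-1/2}\mathbf 1\otimes v,0)$, and decompose $x=n^{-1/2}\mathbf 1\otimes v+x_\perp$ orthogonally. The minimum of the first term over $w$ is $n^{-1}\sum_i\|\mathbf H_ix_i\|^2$, with $\mathbf H_i$ from the column partition. For large $n$, this gives
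$$y^TMy\ge\frac{\|\mathbf Hv\|^2}{2n^2}+\frac\gamma2\|x_\perp\|^2,\qquad \|w\|^2\le C\,y^TMy+\frac Cn\|v\|^2.$$
The second inequality uses the first and $\gamma\|w\|^2\le2y^TMy+2\|\bar{\mathbf M}x\|^2$. These bounds prove (a) and (c). Taking $x_\perp=0$ and the minimizing $w$ proves (b).

Finally, $y(0)=-\sqrt n\,\iota\mathbf x^*+O(\|\mathbf x^*\|)$. The energy $y^TMy$ decreases from its initial value $\|\mathbf c\|^2\le C\|\mathbf x^*\|^2$, and $\|y\|$ decreases too. Hence $\|w(t)\|\le C\|\mathbf x^*\|$ at all times. The initial perturbation and the $w$-component together change the relative error by $O(n^{-1/2})$, so Step 1 applies to $e_n$. ∎

## References

1. W. Deng, Y. Hong, B. D. O. Anderson, G. Shi. Network flows that solve Sylvester matrix equations. arXiv:1911.08760.
2. G. Shi, B. D. O. Anderson, U. Helmke. Network flows that solve linear equations. *IEEE Trans. Automat. Control* 62, 2017.
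3. X. Wang, S. Mou, B. D. O. Anderson. Scalable, distributed algorithms for solving linear equations via double-layered networks. *IEEE Trans. Automat. Control* 65, 2020.
4. L. Wang, G. Shi. Distributed flow computing. arXiv:2612.34330.
5. F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
6. J. T. Chalker, B. Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81, 1998.
7. L. Erdős, T. Krüger, D. Renfrew. Power law decay for systems of randomly coupled differential equations. arXiv:1708.01546.
8. P. Feng. Covariance spectra of random linear systems near instability. arXiv:2610.34920.
9. D. Shlyakhtenko, P. Skoufranis. Freely independent random variables with non-atomic distributions. *Trans. Amer. Math. Soc.* 367, 2015.
10. E. Guitter, C. Kristjansen, J. L. Nielsen. Hamiltonian cycles on random Eulerian triangulations. *Nuclear Phys. B* 546, 1999.
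11. P. Di Francesco, B. Duplantier, O. Golinelli, E. Guitter. Exponents for Hamiltonian paths on random bicubic maps and KPZ. arXiv:2210.08887.
12. K. Dykema, U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. arXiv:math/0205077.
13. P. Bourgade, G. Dubach. The distribution of overlaps between eigenvectors of Ginibre matrices. arXiv:1801.01219.
14. K. Dykema, A. Krishnaswamy-Usha. Angles between Haagerup–Schultz projections and spectrality of operators. *J. Funct. Anal.* 281, 2021.
15. R. M. May. Will a large complex system be stable? *Nature* 238, 1972.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
17. R. Bhatia. *Matrix Analysis*. Springer, 1997.
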